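# Minimax-Optimal Offline Reinforcement Learning with Trajectory-Wise Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** In offline reinforcement learning (RL) with trajectory-wise reward, each logged episode carries one noisy score for its total reward. For $N$ episodes of length $H$ and a feature space of dimension $D$, Xu, Wang, Zou and Liang gave a suboptimality bound of $\widetilde O(DH^3/\sqrt N)$. We observe that their coverage condition cannot hold, and replace it with single-policy concentrability $C$. We propose Variance-Aware Reweighting wIth rEward Decomposition (VARIED), which solves polynomially many convex programs and knows neither the transitions nor the behavior policy. After a polynomial burn-in, its suboptimality is $\widetilde O(H\sqrt{CD(H+\sigma^2)/N})$, where $\sigma$ is the noise level of the score. We prove a lower bound that matches in all five parameters. Independent per-step reward noise gives $\sigma^2=H$, and the rate becomes $\sqrt{CDH^3/N}$. This improves the best previous horizon factor, $H^2$, and is optimal even for a learner who knows the reward function. Our theorem covers general kernels. For the ReLU tangent kernel in dimension $d$ it gives $H^2(NH)^{-d/(4d-2)}$ for large $N$, which is optimal in $N$ and $H$.

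## I. Introduction

Most RL theory assumes that a reward is recorded after every action. Many datasets instead record one score per episode. An offline learner must then divide this score among the steps, using only the trajectories that the behavior policy happened to produce.

Xu et al. [1] began the theory of this problem. Their algorithm, PARTED, fits per-step rewards by least squares and runs pessimistic value iteration. For neural tangent kernels with finite spectrum, their main theorem gives suboptimality $\widetilde O(D_{\rm eff}H^2/\sqrt N)$, where $D_{\rm eff}\approx DH$ for $D$-dimensional per-step features. It assumes that the covariance of the trajectory feature is nonsingular. That covariance is always singular (Proposition 1).

The strongest later result we know is due to Ren and Xie [3]. Under single-policy concentrability they obtain $\widetilde O(H^2\sqrt{C/N})$, where the notation hides the log-cardinalities of the reward, value and policy classes. Their lower bound uses scores of variance of order $H^2$, and does not match the dependence on these classes. A sum of $H$ independently drawn rewards has variance at most $H/4$. *What is the optimal rate in terms of horizon, dimension, coverage and score noise together, and can a tractable algorithm attain it?*

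### A. Main Contributions

Theorem 1 bounds the suboptimality of VARIED in every kernel MDP, a class that contains the neural and linear models of [1]. The bound involves no covering number, minimum eigenvalue or network-width error.

In dimension $D$, Corollary 2 and Theorem 2 identify the minimax rate as
$$\widetilde\Theta\Big(H\sqrt{CD(H+\sigma^2)/N}\Big).$$
With independent per-step reward noise and constant coverage, this is smaller than the rate of [1] by $\sqrt{DH^3}$. Its horizon factor is smaller than that of [3] by $\sqrt H$. In this case trajectory-wise feedback has no minimax cost beyond logarithms.

Corollary 1 and Theorem 2 give the optimal exponents of $N$ and $H$ for the ReLU tangent kernel, whose spectrum is infinite. These exponents are the same for arbitrary scores in $[0,H]$ as for known rewards.

### B. Related Works

**Trajectory-Wise Reward RL.** Least-squares redistribution was analyzed online in [4], [5]. Jia, Rakhlin and Xie [2] showed that state-action concentrability suffices to transfer reward errors from the behavior policy to another policy, and [3] improved the resulting offline rate. Our Lemma 1 is a transfer result of this kind, and we claim no novelty for its principle.

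**Offline RL.** With per-step rewards, the tabular rate is $\sqrt{C|\mathcal S|H^3/N}$ [6], [7]. For linear MDPs, pessimism at the initial state was used in [8], and variance-weighted regression under uniform coverage in [9], [10]. Xi and Xie [11] show, in the discounted setting, that Bellman completeness alone does not allow the tabular horizon dependence. We use the additional fact that conditional variances are learnable in a kernel MDP.

We borrow the Lagrangian view of offline RL [12]–[14], policy extraction by a matching game [15], the total-variance principle [16], the online Newton step [17] and iterative outlier removal [18]. The new ingredient is a convex Lagrangian that combines a squared-residual penalty with a quadratic term in the critic. It gives total-variance rates without identifying the per-step rewards or the value function.

## II. Preliminary and Problem Formulation

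### A. Episodic Markov Decision Process

The MDP has state space $\mathcal S$, finite action set $\mathcal A$, horizon $H\ge2$, transitions $\mathbb P_h$ and mean rewards $R_h\in[0,1]$. Write $x=(s,a)$ and $\mathbb P_hf(x)=\mathbb E[f(s_{h+1})\mid x_h=x]$. Episodes start from a fixed distribution.

Policies are Markov. A policy $\pi$ has value functions $Q_h^\pi,V_h^\pi$, expected return $J(\pi)$, and law $d_h^\pi$ for $x_h$. We put $\mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi)$, where $\pi^*$ is optimal. For another reward sequence $\theta$, write $\theta(\tau)=\sum_h\theta_h(x_h)$ and $J_\theta(\pi)=\mathbb E_\pi\theta(\tau)$.

### B. Trajectory-Wise Reward and Offline RL

**Assumption 1.** The data are $N$ independent pairs $(\tau,r(\tau))$. The trajectories follow an unknown Markov policy $\mu$. Given $\tau$, the noise $r(\tau)-R(\tau)$ is centered and $\sigma$-sub-Gaussian, with $\sigma\ge1$.

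If the score is a sum of conditionally independent rewards in $[0,1]$, then $\sigma=\sqrt H$ is valid. For any score in $[0,H]$, $\sigma=H$ is valid. For $C\ge1$, we compete with
$$\Pi_C=\{\pi:\ d_h^\pi\le C\,d_h^\mu\text{ for all }h\}.$$

### C. Kernel and Neural Function Approximation

Let $\mathcal H$ be a separable reproducing kernel Hilbert space (RKHS) on $\mathcal S\times\mathcal A$, with feature map $\phi$ and $\|\phi(x)\|\le1$. Thus $u(x)=\langle u,\phi(x)\rangle$.

**Assumption 2.** For some $B\ge1$, all $h$ and all bounded measurable $f$, we have $\|R_h\|\le B$ and $\|\mathbb P_hf\|\le B\|f\|_\infty$.

In particular, the constant function $1=\mathbb P_11$ has norm at most $B$. Linear MDPs of dimension $D$ satisfy the assumption with $B=\sqrt D$.

The neural assumption [1, Assumption 2] also implies it. For an activation $\varsigma$ with $|\varsigma'|\le L$, take $\phi(x)=[w\mapsto\varsigma'(w^\top x)x/L]$ in $L^2$ of the Gaussian initialization. Splitting $f$ into positive and negative parts gives $B=\max\{1,La_1,2LA_1/H\}$, with $a_1,A_1$ as in [1].

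The information gain is
$$\gamma(\lambda)=\sup_\nu\log\det\big(I+\lambda^{-1}\mathbb E_\nu[\phi\otimes\phi]\big),$$
where $\nu$ ranges over probability measures. By concavity, $\gamma(\lambda/t)\le t\gamma(\lambda)$ for $t\ge1$. Our *effective dimensions* are any numbers $1\le D_r\le D_v$ with
$$\gamma(\lambda_r)\le D_r,\quad\gamma(\lambda_v)\le D_v,\qquad\text{where }\ \lambda_r=\frac{\sigma^2D_r}{NB^2},\quad\lambda_v=\frac{D_v}{NH|\mathcal A|B^4}.\tag{1}$$

The following observation explains why we change both the coverage condition and the penalty of [1]. Let $\Phi(\tau)=(\phi(x_1),\dots,\phi(x_H))$. Let $\Phi_h(x)$ have $\phi(x)$ in block $h$ and zeros elsewhere.

**Proposition 1.** Under Assumption 2, $\mathbb E_\mu[\Phi\otimes\Phi]$ is singular. For every dataset and $\Sigma=\lambda I+\sum_\tau\Phi(\tau)\otimes\Phi(\tau)$, the reward penalty $\|\Phi_h(x)\|_{\Sigma^{-1}}$ of [1] is at least $1/(B\sqrt{2\lambda})$.

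*Proof.* Let $v$ have the constant function $1$ in block $h$, the constant $-1$ in another block, and zeros elsewhere. Then $v$ is orthogonal to every $\Phi(\tau)$. Hence $1=\langle v,\Phi_h(x)\rangle\le B\sqrt{2\lambda}\,\|\Phi_h(x)\|_{\Sigma^{-1}}$. ∎

The covariance is also singular for the finite networks of [1], since symmetric initialization gives gradient features of the form $(g,-g)$.

**Notations.** The symbols $\lesssim$ and $O$ hide absolute constants, and $\widetilde O$ also hides logarithms. $K$ is a sufficiently large absolute constant. We assume $N\ge5$, fix $\delta\in(0,1)$, and set
$$n=\lfloor N/5\rfloor,\quad\iota=\log\frac{2NHBC|\mathcal A|}{\delta},\quad M=2BH,\quad c=\sqrt{\frac{CD_v\iota}{nH}},\quad\Upsilon=C|\mathcal A|B^4H^2.$$

## III. Algorithm

VARIED splits the data into five parts $\mathcal D_1,\dots,\mathcal D_5$ of size $n$. It learns nonnegative weights on state-action pairs, and then finds a policy that matches them. It returns an arbitrary policy if $cM>1/10$ or if a confidence set below is empty.

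**Reward Redistribution.** Let $\widehat\theta\in\mathcal H^H$ minimize $\sum_{\mathcal D_1}(\theta(\tau)-r(\tau))^2+n\lambda_r\|\theta\|^2$. With $\Sigma=n\lambda_rI+\sum_{\mathcal D_1}\Phi\otimes\Phi$, put
$$\mathcal E=\{\theta:\ \max_h\|\theta_h\|\le B,\ \|\theta-\widehat\theta\|_\Sigma^2\le K\sigma^2HD_r\iota\}.$$

**Penalty Term Construction.** A *critic* is a tuple $z=(\theta_h,u_h,Y_h)_{h\le H}$ with $\theta\in\mathcal E$, $u_h\in\mathcal H$, $Y_h\in\mathcal H\otimes\mathcal H$ and $\|u_h\|,\|Y_h\|\le M$. Critics form a convex set $\mathcal Z$. Define
$$F_h^z(x)=u_h(x)-cM\langle Y_h,\phi(x)^{\otimes2}\rangle,\qquad V_h^z(s)=\max_aF_h^z(s,a),$$
$$\Delta_h^z(x,x')=\theta_h(x)+F_{h+1}^z(x')-F_h^z(x).$$
Let $\pi^z$ be greedy for $F^z$. We set $F^z_{H+1}=0$ and add a dummy step $0$, which leads to the initial distribution and has $\theta_0=F_0^z=0$. At steps $0$ and $H+1$, all parameters and features are zero.

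For weight functions $w_h$ with values in $[0,C]$ and $w_0=1$, define
$$L(w,\pi,z)=\sum_{h=0}^H\mathbb E\big[w_h(x_h)\,\psi(\Delta_h^z(x_h,x'))\big],\qquad\psi(y)=y+cy^2+cH.$$
Here $(x_h,s_{h+1})$ follows $\mu$, and $x'=(s_{h+1},a')$ with $a'\sim\pi_{h+1}(\cdot\mid s_{h+1})$.

Since $|\Delta_h^z|\le5M$ and $cM\le1/10$, we have $0\le\psi'\le2$ on the relevant range. Therefore
$$L(w,z):=L(w,\pi^z,z)=\max_\pi L(w,\pi,z).\tag{2}$$
The function $L(w,\pi,z)$ is affine in $w$, and affine under statewise averaging of policies.

**Online Newton Step.** On a closed convex subset of a product of Hilbert spaces, $\mathrm{ONS}(\eta,\rho)$ starts at the point of least norm. Given $g_t=(g_{t,h})_h$, it sets
$$A_t=\rho I+\sum_{i\le t}\bigoplus_hg_{i,h}\otimes g_{i,h},\qquad z_{t+1}=\arg\min_z\Big\{\langle g_t,z\rangle+\frac\eta2\|z-z_t\|_{A_t}^2\Big\}.$$

**Transition Value Function Estimation.** Given $z$ and $h<H$, we build an estimate $T_h^z$ of $\mathbb P_hV_{h+1}^z$ in three steps.

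1. *Rounding.* Attach an independent uniform action to each state $s_{h+1}$ in $\mathcal D_1$, once and for all. For a feature map $\varphi$ and a level $\lambda$, diagonalize the empirical second moment of $\varphi$ at these pairs. To round a vector, delete its coordinates with eigenvalue below $\lambda$, and round the others toward zero to multiples of $M\sqrt{\lambda/n}$. Round $u_{h+1}$ to $u'$ using $(\phi,\lambda_v)$, and $Y_{h+1}$ to $Y'$ using $(\phi^{\otimes2},1/\Upsilon)$. Let $V'$ be $V_{h+1}^z$ with these rounded parameters. Put $U=\max_au'(\cdot,a)$ and $W=V'-U$.

2. *Variance estimation.* Let $\widehat{\mathbb P}f$ be the ridge regression of $f(s_{h+1})$ on $\phi(x_h)$ in $\mathcal D_2$, with parameter $\lambda_0=\max\{1,D_v/B^2\}$. Put $\Lambda=\lambda_0I+\sum_{\mathcal D_2}\phi(x_h)^{\otimes2}$ and $\beta^2=K(D_v+\Upsilon)\iota$. With clipping to $[-M,M]$, define
$$b=\beta\|\phi\|_{\Lambda^{-1}},\qquad\ell=H+\frac{M^4b^2}{H},\qquad\widehat v=\max\Big\{\ell,\ \widehat{\mathbb P}(U^2)-(\mathrm{clip}\,\widehat{\mathbb P}U)^2+\tfrac52\ell\Big\}.$$

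3. *Weighted regression.* Run $\mathrm{ONS}(1,D_v/(BM)^2)$ on the set $\{p:\|p\|\le BM,\ \|p-\widehat{\mathbb P}U\|_\Lambda\le M\beta\}$. At the $t$-th step-$h$ transition $(x,s')$ of $\mathcal D_3$, use $g_t=(p_t(x)-U(s'))\phi(x)/\widehat v(x)$. Let $\bar p=\frac1n\sum_tp_t$.

Set $T_h^z=\bar p+\widehat{\mathbb P}W+c\widehat v/8$ and $T_H^z=0$. The weights that respond to $z$ are
$$w_h^z=C\cdot\mathbf 1\{\theta_h+T_h^z-F_h^z>0\}.$$

**Passes over the Data.** Embed $\mathcal Z$ in a product of $H+1$ spaces through the overlapping blocks $z_{[h]}=(\theta_h,u_h,Y_h,u_{h+1},Y_{h+1})$. Then $\Delta_h^z(x,x')=\langle z_{[h]},\chi(x,x')\rangle$, where
$$\chi(x,x')=\big(\phi(x),\,-\phi(x),\,cM\phi(x)^{\otimes2},\,\phi(x'),\,-cM\phi(x')^{\otimes2}\big).$$
A *pass with weights* $(w_t)$ runs ONS on this set, with $\eta=c/(6C)$ and $\rho=D_v/(\eta M)^2$. On the $t$-th trajectory it uses
$$g_{t,h}=w_{t,h}(x_h)\,\psi'(\Delta_h^{z_t}(x_h,x'))\,\chi(x_h,x'),\qquad x'=(s_{h+1},\pi_{h+1}^{z_t}(s_{h+1})).$$

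> **Algorithm 1 (VARIED).**
> 1. Compute $\mathcal E$.
> 2. Make a pass over $\mathcal D_4$ with $w_t=w^{z_t}$. Put $\bar w=\frac1n\sum_tw_t$.
> 3. Make a new pass over $\mathcal D_5$ with the constant weights $\bar w$. Call its iterates $z_t'$.
> 4. Return $\widehat\pi_h(\cdot\mid s)=\frac1n\sum_t\pi_h^{z_t'}(\cdot\mid s)$.

All computations take place in the span of the $\phi(s,a)$ with $s$ in the data, or in its tensor square. Indeed, projecting onto these spaces preserves each constraint and increases no objective. The algorithm thus needs kernel evaluations, linear algebra and $O(N^2H)$ convex quadratically constrained quadratic programs, all of size polynomial in $N,H,|\mathcal A|$. We take these programs to be solved exactly.

## IV. Main Results

### A. Suboptimality of VARIED for General MDPs

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and put $N_0=\Upsilon D_v(D_v+\Upsilon)\iota^2$. With probability at least $1-\delta$, every $\pi\in\Pi_C$ satisfies
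$$J(\pi)-J(\widehat\pi)\lesssim\sigma H\sqrt{\frac{CD_r\iota}{N}}+\Big(1+\frac{N_0}{N}\Big)\sqrt{\frac{CH^3D_v\iota}{N}}.$$

The first term is the cost of redistributing the score. The second is the cost of the unknown transitions.

**Discussion of Proof of Theorem 1.** Sharp horizon rates usually come from estimating the variance of the optimal value function. Here the data need not identify that function. We instead charge each critic for its own variance, through the term $cy^2$ in $\psi$. This charge pays for the errors of both the regression and the two passes.

It remains to show that the charge is small for a critic that evaluates the output policy. The critic $Q^{\widehat\pi}-2c(Q^{\widehat\pi})^2$, shifted by a constant, has a negative Bellman residual proportional to its variance. This cancels the charge at every state-action pair, whatever the weights, and costs only $O(cH^2)$ at the initial state. The tensor parameter $Y_h$ places this critic in a convex class.

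The ReLU tangent kernel on the sphere $\mathbb S^{d-1}$ is $t(\pi-\arccos t)/(2\pi)$, where $t=x^\top x'$.

**Corollary 1.** Take this kernel with $d\ge3$, and regard $d,B,|\mathcal A|$ as constants. If $\sigma\le H$ and $\pi^*\in\Pi_C$, then for $N\ge(CH\iota)^{O(d)}$, with probability at least $1-\delta$,
$$\mathrm{SubOpt}(\widehat\pi)=\widetilde O\big(\sqrt C\,H^2(NH)^{-d/(4d-2)}\big).$$
For every $N$, the same bound holds with an additional factor polynomial in $C$ and $H$.

The exponent $d/(4d-2)$ exceeds $1/4$ in every dimension.

### B. Suboptimality of VARIED under Finite Spectrum and Linear MDPs

**Corollary 2.** Suppose $\dim\mathcal H=D$ and $\pi^*\in\Pi_C$. For $N\ge N_0=\widetilde O(\Upsilon D(D+\Upsilon))$, with probability at least $1-\delta$,
$$\mathrm{SubOpt}(\widehat\pi)=\widetilde O\Big(H\sqrt{CD(H+\sigma^2)/N}\Big).$$
The norm bound $B$ enters this rate only through logarithms, so the rate applies to linear MDPs.

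### C. Lower Bounds

**Theorem 2.** Let $H\ge4$, $C\ge2$ and $1\le\sigma\le H$. Consider two-action instances that satisfy Assumptions 1 and 2, have scores in $[0,H]$, and have $\pi^*\in\Pi_C$. Every algorithm obeys the following bounds over such instances.

1. For $\dim\mathcal H=D\ge5$, $B=3$ and $N\ge CH^2D^2$,
$$\sup\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\gtrsim H\sqrt{CD(H+\sigma^2)/N}.$$
2. For the ReLU tangent kernel with $d\ge3$, a suitable constant $B=B(d)$ and $N\ge CH^3$,
$$\sup\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\gtrsim H^2\big(C/(NH)\big)^{d/(4d-2)}.$$

Part 2, and the term $\sqrt{CDH^3/N}$ in part 1, hold even if the reward function is known.

In finite dimension, trajectory-wise feedback therefore raises the minimax rate only when $\sigma^2$ exceeds $H$, up to logarithms. The $H^2$ dependence in [3] corresponds to the endpoint $\sigma=H$.

## V. Conclusion

We determined the minimax rate for offline RL with trajectory-wise reward in finite-dimensional kernel MDPs, and its dependence on $N$ and $H$ for the ReLU tangent kernel. One algorithm based on convex programs attains both.

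Some limitations remain. VARIED takes $B,C,\sigma$ as inputs, and it uses the tangent kernel directly instead of training a finite network. Its guarantee is for the initial distribution of the data. We have not optimized the burn-in, and the two ReLU bounds differ in their dependence on $C$.

## Appendix A. Proof Flow of Theorem 1

Put $\omega=1+N_0/n$ and $\epsilon=cH^2\omega$. If $cM>1/10$, then $cH^2\ge H/(20B)$ and $\omega\ge B^2H/400$. So $\epsilon\gtrsim H$ and the theorem is trivial.

From now on $cM\le1/10$. Hence $cH\le1/20$ and $B^2D_v\iota\le n/H$. We often use the identity $D_v\iota/n=c^2H/C$. Substituting the definitions, and using $\sqrt y\le1+y$ for the first two entries, gives
$$|\mathcal A|HcM,\quad\frac{CM^2}{H}\sqrt{\frac\iota n},\quad\frac{Cc^2M^4}{H},\quad\frac{\Upsilon^2\iota}{n},\quad\frac{CM^4\beta^2D_v\iota}{H^2n}\ \lesssim\ \omega.\tag{3}$$

The proofs use $O(H)$ high-probability events. We give each an equal share of $\delta$, so that the following four lemmas hold together with probability at least $1-\delta$.

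**Lemma 1.** We have $R\in\mathcal E$. For all $\theta\in\mathcal E$ and $\pi\in\Pi_C$,
$$|J_\theta(\pi)-J(\pi)|\lesssim\epsilon':=\sigma H\sqrt{CD_r\iota/n}+\epsilon.$$

**Lemma 2.** If $R\in\mathcal E$, then every policy $\pi$ has a critic $z^\pi\in\mathcal Z$ with $L(w,\pi,z^\pi)\le J(\pi)+9cH^2$ for all weights $w$.

**Lemma 3.** For all $z=(\theta,u,Y)\in\mathcal Z$ and $\pi\in\Pi_C$, we have $L(w^z,z)\ge J_\theta(\pi)-O(\epsilon)$.

**Lemma 4.** In each of the two passes, simultaneously for all $z\in\mathcal Z$,
$$\frac1n\sum_tL(w_t,z_t)\le\frac1n\sum_tL(w_t,\pi^{z_t},z)+O(\epsilon).$$

*Proof of Theorem 1.* Fix $\pi\in\Pi_C$. Apply (2), then Lemma 4 for the first pass, then Lemmas 3 and 1. For every $z\in\mathcal Z$,
$$L(\bar w,z)\ge\frac1n\sum_tL(w_t,\pi^{z_t},z)\ge\frac1n\sum_tL(w^{z_t},z_t)-O(\epsilon)\ge J(\pi)-O(\epsilon').$$
In particular, this holds at every $z_t'$. Lemma 2, affinity in the policy, and Lemma 4 for the second pass now give
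$$J(\widehat\pi)+9cH^2\ge L(\bar w,\widehat\pi,z^{\widehat\pi})=\frac1n\sum_tL(\bar w,\pi^{z_t'},z^{\widehat\pi})\ge\frac1n\sum_tL(\bar w,z_t')-O(\epsilon)\ge J(\pi)-O(\epsilon').\qquad∎$$

## Appendix B. Proof of Corollaries 1 and 2

Under the uniform measure on the sphere, the ReLU tangent kernel is diagonal in spherical harmonics. Its degree-$j$ eigenvalue is $\asymp_d(1+j)^{-d}$ for even $j$, and is zero for odd $j\ge3$ [20, Proposition 5 and its proof]. The multiplicity is $O_d((1+j)^{d-2})$.

By concavity of $\log\det$ and rotation invariance, the uniform measure maximizes the information gain. Summing over $j$ gives $\gamma(\lambda)=O_d(\lambda^{-(d-1)/d})$.

Put $e=d/(4d-2)\le1/3$. If $N<\sigma^2$, the claimed bound is at least $H$. Otherwise (1) holds with $D_r\asymp(N/\sigma^2)^{1-2e}$ and $D_v\asymp(NH)^{1-2e}$. Up to logarithms and the factor $1+N_0/N$, the two terms in Theorem 1 are
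$$\sqrt C\,H(\sigma^2/N)^e\qquad\text{and}\qquad\sqrt C\,H^2(NH)^{-e}.$$
The second dominates, since $\sigma\le H$ and $e\le1/3$. Finally, $D_v^2\asymp(NH)^{1-1/(2d-1)}$. So $N_0/N\le\mathrm{poly}(C,H)\,\iota^2N^{-1/(2d-1)}$, which proves Corollary 1.

In dimension $D$ we have $\gamma(\lambda)\le D\log(1+1/\lambda)$. Thus $D_r=D_v=D\log(1+NH|\mathcal A|B^4)$ satisfies (1), which proves Corollary 2. ∎

## Appendix C. Proof of Lemmas 1 and 2

*Proof of Lemma 1.* By Lemma 5(d), the information gain of $\Phi$ at level $\lambda_r$ is at most $HD_r$. Also $n\lambda_r\|R\|^2\le\sigma^2HD_r$. Lemma 5(a) therefore gives $R\in\mathcal E$.

Lemma 7 gives a set $G$ of trajectories with $\mathbb P_\mu(G^c)\lesssim HD_r\iota/n$, such that every $f=\theta-R$ with $\theta\in\mathcal E$ satisfies
$$\mathbb E_\mu[f(\tau)^2\mathbf 1_G]\le2\|f\|_\Sigma^2/n\lesssim\sigma^2HD_r\iota/n.$$

Let $q_h$ be the density of $d_h^\pi$ with respect to $d_h^\mu$. Put
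$$\xi_h=q_h(x_h)-\mathbb E_\mu[q_h(x_h)\mid s_h],\qquad Z=1+\sum_h\xi_h.$$
Since $\mu$ is Markov, $\xi_h$ is centered given $(x_1,\dots,x_{h-1},s_h)$. The $\xi_h$ are thus orthogonal, with $\mathbb E_\mu\xi_h^2\le C-1$ and $|\xi_h|\le C$. Hence $\mathbb E_\mu Z^2\le HC$ and $|Z|\le2HC$.

Let $Q_h,V_h$ be the value functions of $\mu$ for the reward $f$. The same centering gives
$$\mathbb E_\mu[\xi_hf(\tau)]=\mathbb E_\mu[\xi_hQ_h(x_h)]=\mathbb E_\pi[Q_h(x_h)-V_h(s_h)].$$
The right sides telescope to $J_f(\pi)-J_f(\mu)$, so $J_f(\pi)=\mathbb E_\mu[Zf(\tau)]$. Use Cauchy–Schwarz on $G$ and $|f(\tau)|\le2BH$ off $G$:
$$|J_f(\pi)|\lesssim\sigma H\sqrt{CD_r\iota/n}+CBH^3D_r\iota/n.$$
The last term is at most $cH^2\cdot HcM\lesssim\epsilon$, by (3). ∎

*Proof of Lemma 2.* Write $Q_h=Q_h^\pi$, so that $\|Q_h\|\le BH$. Choose
$$\theta=R,\qquad u_h=Q_h+6cH(H+1-h),\qquad Y_h=2Q_h\otimes Q_h/M.$$
Both norms are at most $M$, and $F_h=Q_h-2cQ_h^2+6cH(H+1-h)$.

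Fix $h\ge1$ and $x_h=x$. The variable $X=Q_{h+1}(x')$ has conditional mean $\bar X=Q_h(x)-R_h(x)$. Let $v$ be its conditional variance. We have
$$\Delta_h=X-\bar X-2c\big(X^2-Q_h(x)^2\big)-6cH.$$
Since $Q_h(x)^2-\bar X^2\le2H$, the conditional mean $m$ of $\Delta_h$ satisfies $m\le-2cv-2cH$. Its conditional variance is at most $v$, because $y-2cy^2$ is $1$-Lipschitz on $[0,H]$. As $m\le0$ and $c|m|\le1/2$,
$$\mathbb E[\psi(\Delta_h)\mid x]\le m+cm^2+cv+cH\le m/2+cv+cH\le0.$$
So every step $h\ge1$ contributes at most zero to $L$.

At step $0$ we have $0\le F_1\le Q_1+6cH^2\le1.3H$. Hence $\mathbb E\psi(F_1)\le J(\pi)+9cH^2$. ∎

## Appendix D. Proof of Lemma 3

Fix $h<H$. Write $\mathbb P=\mathbb P_h$, $V=V_{h+1}^z$ and $v_f=\mathbb P(f^2)-(\mathbb Pf)^2$. The symbol $\mathbb E_\mu$ refers to a fresh trajectory.

**Step I: Rounding.** Put $\Gamma=D_v$ for $(\phi,\lambda_v)$ and $\Gamma=\Upsilon$ for $(\phi^{\otimes2},1/\Upsilon)$. In both cases $\Gamma$ bounds the information gain; in the second, use $\log\det(I+S)\le\operatorname{tr}S$.

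At most $\min\{n,\Gamma/\log2\}$ coordinates are kept. So rounding has at most $\exp(O(\Gamma\iota))$ possible outputs, and this set is determined by $\mathcal D_1$ and the attached actions. The rounded vector and the rounding error both have norm at most $M$. In particular,
$$\|U\|_\infty\le M,\qquad\|W\|_\infty\le cM^2,\qquad\|V-V'\|_\infty\le2M.$$

The rounding error has empirical second moment at most $2\lambda M^2$. By Lemma 7, its population second moment is at most $5\lambda M^2$ after removing a fixed set of pairs of probability $O(\Gamma\iota/n)$.

Let $G$ be the set of states at which no action lies in the removed set for $\phi$. Bound maxima over actions by sums. For $\phi^{\otimes2}$, bound the error by $M$ on its removed set. With (3), this gives, for all $z$,
$$\mathbb E_\mu[(V-V')^2\mathbf 1_G]\lesssim|\mathcal A|\lambda_vM^2+|\mathcal A|c^2M^4\Big(\frac1\Upsilon+\frac{\Upsilon\iota}{n}\Big)\lesssim\frac{c^2H^2\omega}{C},\tag{4}$$
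$$M\,\mathbb P_\mu(s_{h+1}\notin G)\lesssim\frac{M|\mathcal A|D_v\iota}{n}\lesssim\frac{cH\omega}{C}.\tag{5}$$

**Step II: Variance estimation.** We have $\lambda_0/n\ge\lambda_v$ and $\lambda_0B^2\le D_v+\Upsilon$. Lemma 5(a) and a union bound over the rounded parameters give
$$\|\widehat{\mathbb P}f-\mathbb Pf\|_\Lambda\le\beta\|f\|_\infty\qquad\text{for all possible }f\in\{U,U^2,W\}.$$
Thus $\mathbb PU$ is feasible in the weighted regression, and $|\widehat{\mathbb P}W-\mathbb PW|\le cM^2b$.

Note that $\ell\ge2M^2b$ and $\ell\ge4M^2b^2$. The plug-in variance has error at most $3M^2b\le3\ell/2$, so
$$v_U+\ell\le\widehat v\le v_U+4\ell.\tag{6}$$

Apply Lemma 7 to $\phi(x_h)$ at level $\lambda_0/n$, and let $\Sigma_0$ be its truncated second moment. Then $\Lambda\succeq\frac n2(\Sigma_0+\frac{\lambda_0}{n}I)$. The retained set therefore contributes at most $2D_v/n$ to $\mathbb E_\mu\|\phi\|_{\Lambda^{-1}}^2$. On the removed set, $\|\phi\|_{\Lambda^{-1}}\le1$. Hence
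$$\mathbb E_\mu b^2\lesssim\beta^2D_v\iota/n.\tag{7}$$

**Step III: Weighted regression.** Condition on $\mathcal D_1,\mathcal D_2$ and fix $U$. At the $t$-th transition $(x,s')$ of $\mathcal D_3$, put
$$e_t=(p_t-\mathbb PU)(x),\quad\xi_t=U(s')-\mathbb PU(x),\quad\alpha_t=\frac{e_t-\xi_t}{\widehat v(x)},\quad X_t=\alpha_te_t=\langle g_t,p_t-\mathbb PU\rangle.$$
Let $\mathbb E_t$ condition on the earlier transitions. We have $|e_t|\le2Mb(x)$, so $e_t^2\le\ell(x)$. Also $|\xi_t|\le2M$. With (6), these give
$$|X_t|\le3,\qquad\mathbb E_tX_t^2\le\mathbb E_tX_t=\mathbb E_\mu\frac{(p_t-\mathbb PU)^2}{\widehat v},\qquad\alpha_t^2\le34B^2,\qquad\mathbb E_t\alpha_t^2\le\frac1H.$$

Choose $\delta'$ small enough for a union bound over $U$, so that $\log(1/\delta')\lesssim D_v\iota$. The inequality $e^y\le1+2y$ on $[0,1]$ and Markov's inequality show that, with probability at least $1-\delta'$,
$$\sum_t\alpha_t^2\le2n/H+34B^2\log(1/\delta')\lesssim n/H.$$
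The log-determinant in Lemma 6 is then at most $\gamma\big(D_v/(B^2M^2\sum_t\alpha_t^2)\big)\lesssim D_v$. For $Z_t=X_t-X_t^2/2$, that lemma gives $\sum_tZ_t\lesssim D_v$.

We have $\mathbb E_tZ_t\ge\mathbb E_tX_t/2$, $|Z_t|\le7.5$ and $\mathbb E_tZ_t^2\le12.5\,\mathbb E_tZ_t$. So $\mathbb E_te^{-Z_t/25}\le\exp(-\mathbb E_tZ_t/50)$. With probability at least $1-\delta'$, it follows that
$$\sum_t\mathbb E_tZ_t\le2\sum_tZ_t+50\log(1/\delta').$$
By Jensen's inequality and the union bound, all $U$ satisfy
$$\mathbb E_\mu\frac{(\bar p-\mathbb PU)^2}{\widehat v}\lesssim\frac{D_v\iota}{n}=\frac{c^2H}{C}.\tag{8}$$

**Step IV: The weights.** Define
$$\zeta=\frac{4(\bar p-\mathbb PU)^2}{c\widehat v}+\frac{8cM^4b^2}{H}+\mathbb P\Big[\frac{8(V-V')^2}{cH}\mathbf 1_G+2M\mathbf 1_{G^c}\Big].$$
By (3)–(5), (7) and (8), $\mathbb E_\mu\zeta+c^3M^4\lesssim cH\omega/C$.

We have
$$T_h^z-\mathbb PV-c\widehat v/8=(\bar p-\mathbb PU)+(\widehat{\mathbb P}W-\mathbb PW)+\mathbb P(V'-V).$$
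Apply $|y|\le a+y^2/(4a)$ to the three terms, with $a=c\widehat v/16$, $cH/32$ and $cH/32$ respectively. For the third term, apply it inside $\mathbb P$ on $G$. Since $\widehat v\ge H$, the sum has absolute value at most $c\widehat v/8+\zeta$.

Next, $v_U\le2v_V+4\mathbb P(V-V')^2+4c^2M^4$. With (6), this gives $c\widehat v/4\le c(v_V+H)+\zeta+c^3M^4$. Consequently
$$-\zeta\le T_h^z-\mathbb PV\le c(v_V+H)+2\zeta+c^3M^4.$$
For $h=H$ this holds with $\zeta=0$.

Put $m_h=\theta_h+\mathbb PV-F_h^z$ and $\widehat m_h=\theta_h+T_h^z-F_h^z$. Since $C(\widehat m_h)_+=w_h^z\widehat m_h$,
$$C(m_h)_+\le w_h^z\widehat m_h+C\zeta\le w_h^z\big(m_h+c(v_V+H)\big)+3C\zeta+Cc^3M^4.$$
With the greedy next action, $\mathbb E[\psi(\Delta_h^z)\mid x_h]\ge m_h+c(v_V+H)$. Summing over $h$ and using $d_h^\pi\le Cd_h^\mu$,
$$L(w^z,z)+O(\epsilon)\ge\mathbb EV_1^z(s_1)+\sum_h\mathbb E_\pi m_h=J_\theta(\pi)+\sum_h\mathbb E_\pi[V_h^z(s_h)-F_h^z(x_h)]\ge J_\theta(\pi).\qquad∎$$

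## Appendix E. Proof of Lemma 4

Condition on all earlier parts of the data. Both $z_t$ and $w_t$ are determined before the $t$-th trajectory. Let $\mathbb E_t$ integrate over that trajectory.

Put $X_{t,h}=\langle g_{t,h},z_{t,[h]}-z_{[h]}\rangle$, and evaluate both residuals below at the action of $\pi^{z_t}$. Since $\psi$ is quadratic and $X_{t,h}^2\le4Cw_{t,h}(\Delta_h^{z_t}-\Delta_h^z)^2$,
$$w_{t,h}[\psi(\Delta_h^{z_t})-\psi(\Delta_h^z)]=X_{t,h}-cw_{t,h}(\Delta_h^{z_t}-\Delta_h^z)^2\le X_{t,h}-\tfrac{3\eta}2X_{t,h}^2.$$
It therefore suffices to prove, for all $z$, that
$$\sum_{t,h}\big(\mathbb E_tX_{t,h}-\tfrac{3\eta}2\mathbb E_tX_{t,h}^2\big)\lesssim n\epsilon.\tag{9}$$

**Step I: Regret.** Let $S_h=\sum_t(g_{t,h}\otimes g_{t,h}+\mathbb E_t[g_{t,h}\otimes g_{t,h}])$. It has five diagonal blocks.

Three are integrals of $\phi\otimes\phi$ against measures of mass at most $8C^2n$, and $\rho/(8C^2n)\ge\lambda_v$. The other two have trace at most $8C^2nc^2M^2\lesssim\rho\,\iota\,Cc^2M^4/H$. Lemma 5(d) and (3) give the deterministic bound
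$$\log\det(I+S_h/\rho)\lesssim D_v\iota\omega.$$
Since $\rho\|z_{[h]}\|^2\le5D_v/\eta^2$, Lemma 6 yields
$$\sum_{t,h}\big(X_{t,h}-\tfrac\eta2X_{t,h}^2\big)\lesssim HD_v\iota\omega/\eta\lesssim n\epsilon.\tag{10}$$

**Step II: Uniform concentration.** Fix $h$, and regard $X_t=X_{t,h}$ as a function of an unconstrained vector $y=z_{[h]}$. Put
$$\Xi(y)=\eta\sum_t(\mathbb E_tX_t-X_t)-\frac{\eta^2}2\sum_t(X_t^2+\mathbb E_tX_t^2).$$
For all real $a$, we have $e^{a-a^2/2}\le1+a+a^2/2$. Taking $a=-\eta X_t$ shows that $\mathbb Ee^{\Xi(y)}\le1$.

The function $\Xi$ is quadratic with Hessian $-\eta^2S_h$. Following the method of mixtures [19], integrate $e^\Xi$ against $N(0,(\eta^2\rho)^{-1}I)$ on a finite-dimensional subspace. The integral is at least
$$\det(I+S_h/\rho)^{-1/2}\exp\max_y\big\{\Xi(y)-\eta^2\rho\|y\|^2/2\big\}.$$
By Markov's inequality, with high probability $\Xi(y)\le\eta^2\rho\|y\|^2/2+O(D_v\iota\omega)$ throughout the subspace. These events decrease as the subspace grows, so continuity extends the bound to the whole space. Summing over $h$ gives, for all $z\in\mathcal Z$,
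$$\sum_{t,h}\big(\mathbb E_tX_{t,h}-X_{t,h}-\tfrac\eta2X_{t,h}^2-\tfrac\eta2\mathbb E_tX_{t,h}^2\big)\lesssim n\epsilon.\tag{11}$$

**Step III: The squares.** Write $X_{t,h}=\langle\tilde g,\tilde z\rangle$, with $\tilde g=(\langle g_{t,h},z_{t,[h]}\rangle/M,\,-g_{t,h})$ and $\tilde z=(M,z_{[h]})$. Then $\|\tilde g\|\lesssim C$ and $\|\tilde z\|\lesssim M$. Apply Lemma 5(b) to $\tilde g\otimes\tilde g-\mathbb E_t[\tilde g\otimes\tilde g]$. With (3), this gives, for all $z$,
$$\eta\sum_{t,h}(X_{t,h}^2-\mathbb E_tX_{t,h}^2)\lesssim H\eta C^2M^2\sqrt{n\iota}\lesssim n\epsilon.\tag{12}$$

Adding (10), (11) and (12) proves (9). ∎

## Appendix F. Proof of Theorem 2

We use Assouad's method. The transition family adapts the tabular construction of [6].

**The instances.** The states are $\mathsf{start},\mathsf{good},\mathsf{bad}$ and $1,\dots,k$. The actions are $\pm1$. Episodes begin at $\mathsf{start}$, where $+1$ leads to a uniform state of $[k]$ and $-1$ leads to $\mathsf{bad}$. The states $\mathsf{good}$ and $\mathsf{bad}$ are absorbing. The policy $\mu$ plays $+1$ at $\mathsf{start}$ with probability $2/C$, is uniform on $[k]$, and plays $+1$ elsewhere.

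Let $I=\{2,\dots,\lfloor H/2\rfloor\}$, so $|I|\ge H/5$. An instance is indexed by signs $\xi_{h,j}$ for $h\in I$ and $j\in[k]$. Put $\xi_{h,j}=0$ for $h\notin I$. Let $\alpha=\frac17\sqrt{vCk/N}$, with $v$ given below. Our choices of $k$ will ensure $\alpha\le1/2$. Unspecified rewards are zero.

- *Transition family, $v=H$.* From $(j,a)$, move to $\mathsf{good}$ with probability $(1+\alpha a\xi_{h,j})/(2H)$, and to $\mathsf{bad}$ with probability $(1-\alpha a\xi_{h,j})/(2H)$. Otherwise move uniformly in $[k]$. The reward is $1$ at $\mathsf{good}$, and the score is noiseless.
- *Reward family, $v=\sigma^2$.* From $(j,a)$, move uniformly in $[k]$. Put $R_h(j,a)=(1+\alpha a\xi_{h,j})/2$ and $R_h(\mathsf{start},+1)=1/2$. The score is $(H/q)\,\mathrm{Bin}(q,R(\tau)/H)$ with $q=\lceil H^2/\sigma^2\rceil$. Its noise is $\sigma$-sub-Gaussian.

An optimal policy plays $\xi_{h,j}$ where this is nonzero, and $+1$ elsewhere. Its density ratio is at most $C$ on $[k]$, and at most $(1+\alpha)C/2$ elsewhere. So it lies in $\Pi_C$.

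**The testing bound.** Playing $-1$ at $\mathsf{start}$ never helps. For $h\in I$, both $(1-1/H)^{h-2}$ and $(H-h)/H$ are at least $1/2$. Hence, in both families,
$$\mathrm{SubOpt}(\widehat\pi)\ge\frac{\alpha}{4k}\sum_{h\in I}\sum_{j\le k}\widehat\pi_h(-\xi_{h,j}\mid j).$$

A trajectory visits $j$ at step $h$ with probability at most $2/(Ck)$. Bernoulli laws with means $p,p'\in[1/4,3/4]$ have divergence at most $6(p-p')^2$. So flipping one sign contributes divergence at most $12\alpha^2/v$ per visit. The two dataset laws have divergence at most $24N\alpha^2/(Ckv)<1/2$.

By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random signs, each summand above therefore has mean at least $1/4$. Some instance thus has
$$\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\ge H\alpha/80.\tag{13}$$

**The features.** Divide the pairs into four groups: $(\mathsf{start},+1)$; the pairs at $[k]$; the pairs at $\mathsf{good}$; and the rest. Suppose that:

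- each function constant on the groups has norm at most $B_0$ times its supremum norm;
- each function equal to $a\xi_j$ at $(j,a)$, and zero elsewhere, has norm at most $B_1$.

Then Assumption 2 holds with $B=B_0+\alpha B_1/H$ in the transition family, and with $B=B_0+\alpha B_1$ in the reward family.

*Part 1.* Take $k=D-4$ and an orthonormal basis. Put $\phi(j,a)=(e_0+ae_j)/\sqrt2$, and give each of the other three groups its own basis vector. Then $B_0=\sqrt5$ and $B_1=\sqrt{2k}$. The condition on $N$ gives $\alpha B_1\le\sqrt2/7$, so $B=3$ suffices. The larger of the two bounds (13) proves part 1.

*Part 2.* Place the groups in four fixed separated caps inside an open hemisphere. Place the $2k$ pairs $(j,a)$ at mutual distances at least $r\asymp_dk^{-1/(d-1)}$.

By the eigenvalues in Appendix B, the RKHS norm of an even function is equivalent to its Sobolev norm of order $d/2$. Even smooth cutoffs give $B_0=O_d(1)$. An even signed sum of disjoint smooth bumps of radius $r/3$ has $L^2$ norm $O_d(1)$ and order-$d$ Sobolev norm $O_d(r^{-d})$. Interpolation gives $B_1=O_d(k^{d/(2d-2)})$.

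Use the transition family with $k=\lfloor(NH/C)^{(d-1)/(2d-1)}\rfloor$. Then $\alpha B_1/H=O_d(1)$, and $N\ge CH^3$ gives $\alpha\le1/7$. Now (13) proves part 2. ∎

## Appendix G. Supporting Lemmas

**Lemma 5 (Known results).**

(a) [19] Let $y_i=\langle\varphi_i,u\rangle+\xi_i$ in a separable Hilbert space, with predictable $\varphi_i$ and conditionally centered $s$-sub-Gaussian noise. Put $S=\sum_i\varphi_i\otimes\varphi_i$. With probability at least $1-\delta$, the ridge estimate with parameter $\lambda$ satisfies
$$\|\widehat u-u\|_{\lambda I+S}\le s\sqrt{\log\det(I+S/\lambda)+2\log(1/\delta)}+\sqrt\lambda\|u\|.$$

(b) [21] A sum of $n$ Hilbert-space martingale differences of norm at most $a$ has norm at most $a\sqrt{2n\log(2/\delta)}$, with probability at least $1-\delta$.

(c) [22, Theorem 7.7.1] Let $X_i$ be independent centered symmetric matrices with $X_i\preceq aI$ and $\sum_i\mathbb EX_i^2\preceq V$. Put $v=\|V\|$. For $r\ge\sqrt v+a/3$,
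$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge r\Big)\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{r^2/2}{v+ar/3}\Big).$$

(d) (Fischer's inequality.) If $S\succeq0$ is trace class with diagonal blocks $S_j$, then $\log\det(I+S)\le\sum_j\log\det(I+S_j)$.

**Lemma 6 (Block form of [17]).** For every feasible $z$, put $X_{t,h}=\langle g_{t,h},z_{t,[h]}-z_{[h]}\rangle$. Then $\mathrm{ONS}(\eta,\rho)$ satisfies
$$\sum_{t,h}\big(X_{t,h}-\tfrac\eta2X_{t,h}^2\big)\le\frac{\eta\rho}2\|z_1-z\|^2+\frac1{2\eta}\sum_h\log\det\Big(I+\frac1\rho\sum_tg_{t,h}\otimes g_{t,h}\Big).$$

*Proof.* The update is the $A_t$-projection of $z_t-\eta^{-1}A_t^{-1}g_t$. Hence
$$\|z_{t+1}-z\|_{A_t}^2\le\|z_t-z\|_{A_{t-1}}^2+\sum_h\big(X_{t,h}^2-\tfrac2\eta X_{t,h}\big)+\eta^{-2}\|g_t\|_{A_t^{-1}}^2.$$
Each block of $A_t$ receives a rank-one update. So $\|g_t\|_{A_t^{-1}}^2$ is at most the increase of $\log\det(A_t/\rho)$. Sum over $t$. ∎

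**Lemma 7 (Truncated covariance).** Let $\varphi(X)$ be a bounded random vector in a separable Hilbert space, with $\log\det(I+\mathbb E[\varphi\otimes\varphi]/\lambda)\le\Gamma$ and $\Gamma\ge1$. Let $\widehat\Sigma$ be the empirical second moment of $n$ independent copies. There is a nonrandom set $G$ with $\mathbb P(X\notin G)\le10\Gamma\log(8\Gamma/\delta)/n$ such that, with probability at least $1-\delta$,
$$\Sigma_G:=\mathbb E[\varphi\otimes\varphi\,\mathbf 1_G]\preceq2\widehat\Sigma+\lambda I.$$

*Proof.* Put $t=n/(10\log(8\Gamma/\delta))$. Starting from the whole space $G_0$, define
$$G_{j+1}=\{x\in G_j:\ \|\varphi(x)\|_{(\Sigma_{G_j}+\lambda I)^{-1}}^2\le t\}.$$
By concavity, this step decreases $\log\det(I+\Sigma_{G_j}/\lambda)$ by at least $t\,\mathbb P(G_j\setminus G_{j+1})$. So $G=\bigcap_jG_j$ has $\mathbb P(G^c)\le\Gamma/t$.

Let $y=(\Sigma_G+\lambda I)^{-1/2}\varphi\mathbf 1_G$. Passing to the limit in $j$ gives $\|y\|^2\le t$. The operator $S=\mathbb E[y\otimes y]$ satisfies $S\preceq I$ and $\operatorname{tr}S\le\Gamma$.

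Apply Lemma 5(c) to $X_i=S-y_i\otimes y_i$ on increasing finite-dimensional subspaces. Take $a=t$, $r=n/2$ and $V=ntS'$, where $S'$ is the compression of $S$ with its top eigenvalue raised to $1$. The failure probability is at most $4(\Gamma+1)e^{-n/(10t)}\le\delta$. On the complementary event, $\Sigma_G-\widehat\Sigma\preceq(\Sigma_G+\lambda I)/2$, which is the claim. ∎
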